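\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\QIC}{QIC}
\DeclareMathOperator{\QCC}{QCC}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\DISJ}{DISJ}
\DeclareMathOperator{\re}{Re}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\TA}{\mathsf A}
\newcommand{\TB}{\mathsf B}
\newcommand{\cI}{\mathcal I}

\title{Cocycle Transport: Sharper Bounds on the\\ Quantum Information Complexity of AND}
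\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Zhou recently proved that the $r$-message quantum information complexity (QIC) of the two-bit $\mathsf{AND}$ function is $\Omega(1/r)$ under the uniform distribution on its three zero inputs. We locate the leading constant within a factor $2\ln2<1.39$. For every worst-case error $\eps<1/2$, as $r\to\infty$ the complexity lies between $(\frac1{12}-o(1))\theta^2/r$ and $(\frac{\ln2}{6}+o(1))\theta^2/r$ nats, where $\theta=\arcsin(1-2\eps)$. For a family of lopsided distributions, the two leading constants agree in the limit. The proof follows a single vector, built from Connes cocycles, whose displacement in each message is bounded by the information cost of that message.

At error $1/3$, we also determine the QIC of $\mathsf{AND}$ up to a universal constant factor for every input distribution and every $r\ge2$, including unbounded interaction. As an application, we close the logarithmic gap in the asymmetric tradeoff for Set Disjointness with prior entanglement and error $1/3$. If Alice may send $a$ qubits, $1\le a\le\sqrt n$, then $\Theta(\min\{n,(n/a)\log(2+n/a^2)\})$ qubits from Bob are necessary and sufficient.
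\end{abstract}

\tableofcontents

\section{Introduction}

Quantum information complexity, defined by Touchette~\cite{Tou15}, charges each message of a protocol for the information it carries about the purified inputs. It equals amortized quantum communication, and it obeys direct-sum theorems. These theorems reduce Set Disjointness to the two-bit $\mathsf{AND}$ function. In the classical setting, the study of $\mathsf{AND}$ began with a constant lower bound under one distribution~\cite{BYJKS04}. It later produced the exact zero-error cost under all distributions, and with it the leading constant for Set Disjointness at vanishing error~\cite{BGPW13}.

The quantum theory has only recently completed the first of these steps. Jain, Radhakrishnan and Sen~\cite{JRS03} used $\mathsf{AND}$ to prove an $\Omega(n/r^2)$ bound for Set Disjointness with $r$ messages. Let $\mu_0$ be uniform on $\{00,01,10\}$. Braverman, Garg, Ko, Mao and Touchette~\cite{BGKMT15} showed that $\mathsf{AND}$ costs $\Omega(1/(r\log^8r))$ under $\mu_0$. Yao and Zhou~\cite{YZ26} obtained the optimal order $\Omega(1/r)$ by a direct argument, based on a quantity they call the information potential.

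Three questions remain after that work. The first is the size of the constant: at error $1/3$, the proof in~\cite{YZ26} gives about $10^{-10}/r$. The second is the dependence on the distribution, which may be unbalanced or may put mass on $11$. The third concerns the numbers $q_A,q_B$ of qubits that Alice and Bob send in a protocol for Set Disjointness. The bound $(q_A+1)(q_B+1)=\Omega(n)$ of~\cite{YZ26} is matched there only up to logarithmic factors. We answer the first question up to a factor $1.39$ for large $r$, and the other two up to constant factors.

\subsection{Main result}

Protocols may use arbitrary finite-dimensional prior entanglement and workspaces, and Bob produces the output. Errors are worst-case, rounds count individual messages, and information is measured in nats. We write $\QIC_r(\AND,\mu,\eps)$ for the infimum of the information cost under $\mu$ over protocols with at most $r$ messages and error at most $\eps$. For $\mu=(\mu_{00},\mu_{01},\mu_{10},\mu_{11})$, put
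\[
 \theta_\eps=\arcsin(1-2\eps),\qquad
 m=\min\{\mu_{00},\mu_{01},\mu_{10}\},\qquad
 v=\min\{\mu_{00},\mu_{10}\},
\]
and, when $m>0$,
\[
 \kappa=\int_0^{\mu_{00}}\frac{\mu_{01}\,\mu_{10}}{(\mu_{01}+s)(\mu_{10}+s)}\,ds,
 \qquad
 \kappa^+=\min_{b\in\{\mu_{01},\mu_{10}\}}b\ln\Bigl(1+\frac{\mu_{00}}b\Bigr).
\]

\begin{theorem}\label{thm:main}
For every distribution $\mu$ with $m>0$, every $0\le\eps<1/2$ and every $r\ge1$,
\[
 \QIC_r(\AND,\mu,\eps)\ge\frac{\theta_\eps^2}{2}
 \left(\sqrt{\frac r\kappa}+\frac{112}{\sqrt{\min\{\kappa,v\}}}\right)^{-2}.
\]
If also $\mu_{11}=0$ and $r\ge3$, then
$\QIC_r(\AND,\mu,\eps)\le(1+O(1/r))\,\kappa^+\theta_\eps^2/(2r)$, with a universal implied constant.
\end{theorem}

\begin{corollary}\label{cor:constants}
Uniformly in $0\le\eps<1/2$, as $r\to\infty$,
\[
 \Bigl(\frac1{12}-o(1)\Bigr)\frac{\theta_\eps^2}{r}
 \le\QIC_r(\AND,\mu_0,\eps)
 \le\Bigl(\frac{\ln2}{6}+o(1)\Bigr)\frac{\theta_\eps^2}{r}.
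\]
For $\mu^\delta=(\frac{1-\delta}2,\delta,\frac{1-\delta}2,0)$, as $r\to\infty$ and $\delta\to0$,
\[
 \QIC_r(\AND,\mu^\delta,\eps)=(1+o(1))\,\frac{\theta_\eps^2\,\delta\ln(1/\delta)}{2r}.
\]
\end{corollary}

In the setting of~\cite[Theorem~1.1]{YZ26}, the complexity is therefore between $0.0096/r$ and $0.0134/r$ for large $r$. We do not determine the exact constant at $\mu_0$.

The next theorem covers all distributions. Negating Alice's bit does not change the complexity, because Bob can answer $0$ when $y=0$ and negate his answer when $y=1$. We may therefore assume $\mu_{11}\le\mu_{01}$.

\begin{theorem}\label{thm:all}
Let $\mu$ be any distribution with $w:=\mu_{11}\le\mu_{01}$. Put $M=\min\{\mu_{00},\max\{\mu_{01},\mu_{10}\}\}$ and $\Lambda=\ln(eM/m)$. For every $2\le r\le\infty$,
\[
 \QIC_r(\AND,\mu,1/3)=\Theta\Bigl(w+\min\Bigl\{v,\ \Lambda\Bigl(\frac mr+\sqrt{mw}\Bigr)\Bigr\}\Bigr).
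\]
The implied constants are universal, and the minimum is read as $0$ when $m=0$.
\end{theorem}

For example, moving mass $p\le1/4$ from $\mu_0$ to $11$ gives $\Theta(1/r+\sqrt p)$. For this family, a zero-error bound $\widetilde\Omega(\sqrt p)$ is stated in~\cite[Remark~2.3]{BGKMT15}, and $\Omega(\sqrt p)$ can also be extracted from the terminal estimate of~\cite{YZ26}.

We obtain two consequences for Set Disjointness. The first shows that the product bound $\Omega(n)$ is not tight.

\begin{theorem}\label{thm:asym}
Let $n$ be sufficiently large and let $1\le a\le\sqrt n$ be an integer. Among protocols for $\DISJ_n$ with error at most $1/3$ and $q_A\le a$, with any number of messages, the minimum of $q_B$ is
\[
 \Theta\Bigl(\min\Bigl\{n,\ \frac na\ln\Bigl(2+\frac n{a^2}\Bigr)\Bigr\}\Bigr).
\]
\end{theorem}

For $a=n^\gamma$ with fixed $0<\gamma<1/2$, the answer is $\Theta((n/a)\log n)$. The bounds in~\cite{YZ26} are $\Omega(n/a)$ and $O((n/a)\log^2n)$. Our protocol uses prior entanglement, whereas theirs needs only shared randomness.

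Let $\QCC_r$ denote $r$-message communication complexity in qubits. Let $\DISJ_{n,k}$ be $\DISJ_n$ under the promise that Bob's set has at most $k$ elements.

\begin{theorem}\label{thm:disj}
For all $n,r\ge1$ and $0\le\eps<1/2$,
\[
 \QCC_r(\DISJ_n,\eps)\ge\frac{3-2\sqrt2}{2\ln2}\cdot\frac{\theta_\eps^2\,n}{(\sqrt r+112)^2}.
\]
Now fix $0<\eps<1/2$ and an $r$ that is sufficiently large in terms of $\eps$. As $k\to\infty$ and $n/k\to\infty$,
\[
 \frac{\theta_\eps^2}{2(\sqrt r+112)^2}-o(1)
 \le\frac{\QCC_r(\DISJ_{n,k},\eps)}{k\log_2(n/k)}
 \le(1+O(1/r))\frac{\pi^2}{8r}+o(1).
\]
\end{theorem}

Letting $r\to\infty$ and then $\eps\to0$ gives the exact leading constant $\pi^2/8$. In this limit, parallel Grover search is optimal among all quantum protocols. Its optimality in the query model is due to Zalka~\cite{Zal99}.

\subsection{Technical Contribution}

Let $\psi^{xy}$ be the state of the protocol on input $(x,y)$. When little information has been revealed, an operator of Alice nearly maps $\psi^{00}$ to $\psi^{10}$, and an operator of Bob nearly maps it to $\psi^{01}$. Applying both gives a prediction of $\psi^{11}$, which a correct protocol must eventually contradict. This is the cut-and-paste idea of~\cite{JRS03}, where the operators come from Uhlmann's theorem.

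We take the operators to be Connes cocycles, whose connection with equality in data processing goes back to Petz~\cite{Pet86}. The overlap between the predictions before and after a message is then a boundary value of one analytic function. The derivative of that function at zero is minus the sum of the two players' data-processing gaps. One Poisson inequality thus bounds the movement of both operators together, with constant $1$. The kernel and the limiting argument are those used for recovery maps in~\cite{Wil15,JRSWW18}, and related analytic continuations appear in~\cite{CF20}. Our contribution is the two-sided inequality and its averaging over mixtures, which produces $\kappa$.

For unbounded interaction we return to the truncated resolvent potential of~\cite{YZ26}. We integrate it over a range of mixtures and estimate its final value by inserting the initial optimizer. Every scale of the mixture contributes, which gives the factor $\Lambda$. Reweighting the inputs turns this factor into the logarithm of Theorem~\ref{thm:asym}. The matching protocol is a search procedure in which all of Alice's messages are blank on disjoint inputs.

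\section{Preliminaries}

\subsection{Quantum information}

For a unit vector $\psi$, we write $\psi_A$ for its marginal on $A$. Inner products are conjugate-linear in the first argument. Complex powers of a positive operator are taken on its support and vanish on its kernel. We write $S$ for entropy, $D$ for relative entropy and $F$ for root fidelity. We use data processing, strong subadditivity, Uhlmann's theorem and the following facts~\cite{Wat18,MDSFT13}: $\sqrt{2-2F}$ is a metric, trace distance is at most $\sqrt{1-F^2}$, and $D\ge-2\ln F\ge2-2F$.

For states $\rho,\sigma$ and weights $a,b>0$, define the weighted Holevo information
\[
 J(a,b;\rho,\sigma)=(a+b)\,S\Bigl(\frac{a\rho+b\sigma}{a+b}\Bigr)-aS(\rho)-bS(\sigma),
\]
and set $J=0$ if $ab=0$. The next lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:J}
The following statements hold, and so do those obtained by exchanging $(a,\rho)$ with $(b,\sigma)$.
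\begin{enumerate}
\item $J(a,b)=\int_0^aD\bigl(\rho\,\Vert\,\frac{s\rho+b\sigma}{s+b}\bigr)\,ds$. Hence $J$, and its loss under a partial trace, are nonnegative and nondecreasing in both weights.
\item $J(a,b)\ge\min\{a,b\}(1-F(\rho,\sigma))$.
\item $J(K,1)\le\log_2(1+K)\,J(1,1)$ for $K\ge1$.
\item $J(a,b)\le bD(\sigma\Vert\rho)$ and $J(a,b)\le b\,(1+\ln(1+a/b))$.
\end{enumerate}
\end{lemma}

\subsection{Quantum communication protocols}

A protocol starts from a pure state that does not depend on the inputs. It alternates local isometries with transmissions of registers $C_1,C_2,\ldots$, and ends with a measurement by Bob. It is \emph{safe} if the input registers $X,Y$ serve only as controls. Making a protocol safe preserves its message sizes and output distribution and does not increase its information cost~\cite[Proposition~9]{LT17}. We consider only safe protocols.

At each moment, $\psi^{xy}$ denotes the pure state of the workspaces $A,B$ on input $(x,y)$. If the protocol computes $\AND$ with error $\eps$, then Bob's final states on $01$ and $11$ have trace distance at least $1-2\eps$. So at the end, for every unitary $U$ on $A$,
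\begin{equation}\label{eq:correct}
 |\langle U\psi^{01},\psi^{11}\rangle|\le F(\psi^{01}_B,\psi^{11}_B)\le\cos\theta_\eps.
\end{equation}

\subsection{Quantum information complexity}

Purify the inputs as $\sum_{x,y}\sqrt{\mu_{xy}}\ket{xy}_{XY}\ket{xy}_{R}$, where $R=R_XR_Y$. Following~\cite{Tou15},
\[
 \QIC(\Pi,\mu)=\frac12\sum_iI(R:C_i\mid S_i),
\]
where $S_i$ is everything the receiver holds before $C_i$ arrives. For arbitrary nonnegative weights $\mu$, define at each moment
\[
 \alpha(\mu)=\sum_xJ(\mu_{x0},\mu_{x1};\psi^{x0}_A,\psi^{x1}_A),\qquad
 \beta(\mu)=\sum_yJ(\mu_{0y},\mu_{1y};\psi^{0y}_B,\psi^{1y}_B).
\]
Let $c_i(\mu)$ be the sum of the absolute changes of $\alpha$ and $\beta$ during message $i$. Let $c_A(\mu)$ and $c_B(\mu)$ be the sums of $c_i(\mu)$ over Alice's and Bob's messages, respectively. The identity for $c_i$ below is the decomposition into learned and forgotten information from~\cite{LT17}.

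\begin{lemma}\label{lem:cost}
Each $c_i(\mu)$ is homogeneous of degree one and nondecreasing in every weight. At all times $\alpha\le c_B$ and $\beta\le c_A$, and at the end $c_B-c_A=\alpha-\beta$. If $\mu$ is a distribution, then $c_i(\mu)=I(R:C_i\mid S_i)$. Running $k$ copies of a protocol in parallel on the same input multiplies its cost by at most $k$.
\end{lemma}

\begin{proof}
Homogeneity is immediate, and monotonicity follows from Lemma~\ref{lem:J}(1). Both $\alpha$ and $\beta$ start at zero and are preserved by local isometries. A message from Bob raises $\alpha$ and lowers $\beta$, and a message from Alice does the reverse. This proves the second sentence.

Now let $A,B$ exclude the message $C$. By purity of the global state, in either direction,
\[
 I(R:C\mid S_i)=S(C\mid YB)+S(C\mid XA).
\]
Since each $\psi^{xy}$ is pure, $S(C\mid XYB)+S(C\mid XYA)=0$. Subtracting gives $I(X:C\mid YB)+I(Y:C\mid XA)$, which is $c_i(\mu)$. Finally, both conditional entropies in the display are subadditive over parallel copies, by strong subadditivity.
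\end{proof}

We use the direct-sum construction of~\cite{Tou15,BGKMT15} message by message.

\begin{lemma}\label{lem:embed}
Let $\Pi$ take $n$ input pairs, let its $i$th message have $q_i$ qubits, and let $\mu$ be a distribution on one pair. There is a protocol on one pair that places its input at a shared uniform coordinate, draws the other coordinates independently from $\mu$, runs $\Pi$, and has $c_i(\mu)\le(2\ln2)\,q_i/n$.
\end{lemma}

\begin{proof}
For coordinate $j$, the players share purified samples of all other coordinates. Alice holds the references $R_{<j}$ and Bob holds $R_{>j}$. A message from Alice then costs $I(R_j:C_i\mid R_{>j}S_i)$, and a message from Bob costs $I(R_j:C_i\mid R_{<j}S_i)$. In both cases the sum over $j$ is $I(R:C_i\mid S_i)\le(2\ln 2)q_i$. A shared uniform choice of $j$ averages these costs.
\end{proof}

\section{Cocycle Transport}

This section concerns only vectors and their marginals. We define local operators that approximately carry one vector to another, and bound their change when a register moves between the players.

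\subsection{Definition and basic properties}

\begin{definition}\label{def:transport}
Let $\psi\in A\otimes B$ and $\Omega\in A\otimes\widetilde B$ be unit vectors with $\supp\psi_A\subseteq\supp\Omega_A$. View them as matrices with rows indexed by $A$, with polar decompositions $\psi=\psi_A^{1/2}U$ and $\Omega=\Omega_A^{1/2}V$. For real $t$, Bob's \emph{transport} $\TB_t:B\to\widetilde B$ is right multiplication by $U^\dagger\psi_A^{it}\,\Omega_A^{-it}V$.

For a unit vector $\Xi\in\widetilde A\otimes B$ with $\supp\psi_B\subseteq\supp\Xi_B$, Alice's transport $\TA_t:A\to\widetilde A$ is defined by exchanging the two sides.
\end{definition}

Transports are contractions. With $\zeta=\frac12+it$, the definition gives
\begin{equation}\label{eq:transport}
 \TB_t\psi=\psi_A^{\zeta}\,\Omega_A^{-\zeta}\,\Omega,\qquad
 \TB_t^\dagger\Omega=\Omega_A^{\zeta}\,\psi_A^{-\zeta}\,\psi.
\end{equation}
They are also covariant. If $\psi$ and $\Omega$ become $(G\otimes H)\psi$ and $(G\otimes\widetilde H)\Omega$ for isometries $G,H,\widetilde H$, then $\TB_t$ becomes $\widetilde H\TB_tH^\dagger$.

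We average $t$ with respect to the probability measure $d\nu(t)=\frac{\pi}{2}\cosh^{-2}(\pi t)\,dt$.

\begin{lemma}\label{lem:poisson}
Let $h$ be entire and bounded on the strip $0\le\re\zeta\le\frac12$. Suppose that $h(0)=1$ and that $|h|\le1$ on both boundary lines. Then
\[
 \int\bigl(2-2\re h(\tfrac12+it)\bigr)\,d\nu(t)\le-\re h'(0).
\]
\end{lemma}

\begin{proof}
The function $u=1-\re h$ is bounded and harmonic in the strip, and nonnegative on its boundary. Dropping the left boundary from its Poisson integral gives, for $0<x<\frac12$,
\[
 u(x)\ge\int u(\tfrac12+it)\,\frac{\sin2\pi x}{\cosh2\pi t+\cos2\pi x}\,dt.
\]
Divide by $x$ and let $x\to0$. The left side tends to $-\re h'(0)$, and the kernel tends to $\pi\cosh^{-2}(\pi t)$. Fatou's lemma finishes the proof.
\end{proof}

\begin{lemma}\label{lem:accuracy}
$\int\norm{\TB_t\psi-\Omega}^2\,d\nu(t)\le D(\psi_A\Vert\Omega_A)$. The symmetric bound holds for $\TA_t$.
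\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:poisson} to $h(\zeta)=\langle\psi,\Omega_A^\zeta\psi_A^{-\zeta}\psi\rangle$. Imaginary powers are contractions, $h(\frac12+it)=\langle\TB_t\psi,\Omega\rangle$ by \eqref{eq:transport}, and $h'(0)=-D(\psi_A\Vert\Omega_A)$.
\end{proof}

\subsection{Stability under a message}

\begin{theorem}\label{thm:message}
Let $\psi\in ACB$, $\Omega\in AC\widetilde B$ and $\Xi\in\widetilde ACB$ be unit vectors with $\supp\psi_{AC}\subseteq\supp\Omega_{AC}$ and $\supp\psi_{CB}\subseteq\supp\Xi_{CB}$. Let $\TA,\TB$ be the transports for the cut $AC\mid B$, and let $\TA',\TB'$ be those for the cut $A\mid CB$. Then
\[
 \int\norm{\TA_{-t}\TB_t\psi-\TA'_{-t}\TB'_t\psi}^2\,d\nu(t)\le d_A+d_B,
\]
where
\[
 d_A=D(\psi_{AC}\Vert\Omega_{AC})-D(\psi_A\Vert\Omega_A),\qquad
 d_B=D(\psi_{CB}\Vert\Xi_{CB})-D(\psi_B\Vert\Xi_B).
\]
\end{theorem}

\begin{proof}
Define the vectors
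\[
 \xi(\zeta)=\psi_A^{\zeta}\,\Omega_A^{-\zeta}\,\Omega_{AC}^{\zeta}\,\psi_{AC}^{-\zeta}\,\psi,\qquad
 \eta(\zeta)=\psi_B^{\zeta}\,\Xi_B^{-\zeta}\,\Xi_{CB}^{\zeta}\,\psi_{CB}^{-\zeta}\,\psi,
\]
and put $h(\zeta)=\langle\eta(\bar\zeta),\xi(\zeta)\rangle$. This is a finite linear combination of functions $e^{c\zeta}$ with real $c$, so it is entire and bounded on the strip.

All the support projections involved fix $\psi$. Hence $\xi(0)=\eta(0)=\psi$ and $h(0)=1$. Differentiation gives $\langle\psi,\xi'(0)\rangle=-d_A$ and $\langle\psi,\eta'(0)\rangle=-d_B$, so $h'(0)=-d_A-d_B$. On the imaginary axis both vectors have norm at most $1$.

On the other boundary line, $\TB_t^\dagger$ commutes with operators on $A$, so \eqref{eq:transport} gives $\xi(\frac12+it)=\TB_t^\dagger\TB'_t\psi$. In the same way, $\eta(\frac12-it)=(\TA'_{-t})^\dagger\TA_{-t}\psi$. The operators $\TA'_{-t}$ and $\TB_t^\dagger$ act on disjoint registers, since neither acts on $C$. Therefore
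\[
 h(\tfrac12+it)
 =\langle\TA_{-t}\psi,\ \TB_t^\dagger\TA'_{-t}\TB'_t\psi\rangle
 =\langle\TA_{-t}\TB_t\psi,\ \TA'_{-t}\TB'_t\psi\rangle.
\]
The last two vectors have norm at most $1$. Thus $|h(\frac12+it)|\le1$, and their squared distance is at most $2-2\re h(\frac12+it)$. Apply Lemma~\ref{lem:poisson}.
\end{proof}

\section{Application of Cocycle Transport to AND}

Fix a protocol $\Pi$ and a distribution $\mu$ with $m>0$, and write $\cI=\QIC(\Pi,\mu)$. For $0<s\le\mu_{00}$, put
\[
 \lambda=\frac{\mu_{01}}{\mu_{01}+s},\qquad\lambda'=\frac{\mu_{10}}{\mu_{10}+s}.
\]
At each moment of the protocol, apply Definition~\ref{def:transport} to $\psi=\psi^{00}$ and
\[
 \Omega=\sqrt{1-\lambda}\,\psi^{00}\ket0+\sqrt\lambda\,\psi^{01}\ket1,\qquad
 \Xi=\sqrt{1-\lambda'}\,\ket0\psi^{00}+\sqrt{\lambda'}\,\ket1\psi^{10}.
\]
The extra qubit is Bob's in $\Omega$ and Alice's in $\Xi$. The support conditions hold because $\lambda,\lambda'<1$. Let $\TB^1=\bra1\TB_t$ and $\TA^1=\bra1\TA_{-t}$. These are contractions on $B$ and on $A$. Let $\mathbb E$ denote the average over $(s,t)$ with respect to the probability measure $\kappa^{-1}\lambda\lambda'\,ds\,d\nu(t)$. The \emph{prediction} is the vector
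\[
 Q=\mathbb E\,\frac{\TA^1\TB^1\psi^{00}}{\sqrt{\lambda\lambda'}}\ \in A\otimes B.
\]

\begin{lemma}\label{lem:move}
Initially $Q=\psi^{11}$. A local operation applies the same isometry to $Q$ and to $\psi^{11}$. Message $i$ moves $Q$ by a distance $\delta_i$ with $\delta_i^2\le c_i(\mu)/\kappa$.
\end{lemma}

\begin{lemma}\label{lem:close}
At every moment there is a unitary $U$ on $A$ such that
\[
 \norm{Q-U\psi^{01}}\le E:=16\sqrt{2\cI/\min\{\kappa,v\}}.
\]
\end{lemma}

We first deduce the lower bound. The two lemmas are proved in Section~\ref{sec:lemmas}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\Pi$ have at most $r$ messages and error at most $\eps$. Put $\ell=\sqrt{2r\cI/\kappa}$. The claim is equivalent to $\theta_\eps\le\ell+7E$. Since $\theta_\eps\le\pi/2$, we may assume $\ell\le\pi/2$ and $E\le1/4$.

Lemmas~\ref{lem:cost} and~\ref{lem:move} give $\sum_i\delta_i^2\le2\cI/\kappa$. Hence $\sum_i\delta_i\le\ell$ and $\delta_i\le E/16$. We measure angles between vectors using the real part of the inner product. By Lemma~\ref{lem:close}, $\norm Q\ge1-E$ at all times. So message $i$ turns $Q$ by an angle of at most
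\[
 2\arcsin\frac{\delta_i}{2(1-E)}\le(1+2E)\,\delta_i.
\]
A message does not change the vector $\psi^{11}$. The final angle between $Q$ and $\psi^{11}$ is therefore at most $(1+2E)\ell$. The final angle between $Q$ and $U\psi^{01}$ is at most $\arcsin E\le2E$. By \eqref{eq:correct}, the angle between $U\psi^{01}$ and $\psi^{11}$ is at least $\theta_\eps$. Thus
\[
 \theta_\eps\le(1+2E)\ell+2E\le\ell+(\pi+2)E.\qedhere
\]
\end{proof}

\subsection{Movement and accuracy of the prediction}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Initially all four states equal $\psi$, so $\Omega_A=\psi_A$ and $\Xi_B=\psi_B$. By \eqref{eq:transport}, $\TB^1\psi=\sqrt\lambda\,\psi$ and $\TA^1\psi=\sqrt{\lambda'}\,\psi$. Hence $Q=\psi$.

Suppose that Bob applies the isometry $V_y$. By covariance, $\TB^1$ becomes $V_1\TB^1V_0^\dagger$ and $\TA^1$ is unchanged, while $\psi^{00}$ becomes $V_0\psi^{00}$. So $Q$ becomes $V_1Q$. Alice's operations are symmetric.

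For a message, convexity of the squared norm and Theorem~\ref{thm:message} give
\[
 \delta_i^2\le\frac1\kappa\int_0^{\mu_{00}}\bigl(d_A(s)+d_B(s)\bigr)\,ds.
\]
By Lemma~\ref{lem:J}(1), the integral equals $c_i(\mu_{00},\mu_{01},\mu_{10},0)$, which is at most $c_i(\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
By Uhlmann's theorem and Lemma~\ref{lem:J}(2), there is a unitary $U$ on $A$ with $\norm{\psi^{10}-U\psi}^2\le2\beta/v$. We have
\[
 \frac{\TA^1\TB^1\psi}{\sqrt{\lambda\lambda'}}-U\psi^{01}
 =\frac{\TB^1(\TA^1\psi-\sqrt{\lambda'}\psi^{10})}{\sqrt{\lambda\lambda'}}
 +\frac{\TB^1(\psi^{10}-U\psi)}{\sqrt\lambda}
 +\frac{U(\TB^1\psi-\sqrt\lambda\psi^{01})}{\sqrt\lambda}.
\]
By Cauchy--Schwarz and Lemmas~\ref{lem:accuracy} and~\ref{lem:J}(1), the first and third terms have average norm at most $\sqrt{\beta/\kappa}$ and $\sqrt{\alpha/\kappa}$, respectively. The second has average norm at most $\sqrt{2\beta/v}\;\mathbb E\lambda^{-1/2}$. Lemma~\ref{lem:integrals} shows that $\mathbb E\lambda^{-1/2}\le10\max\{1,\sqrt{v/\kappa}\}$. Since $\alpha+\beta\le2\cI$, the total is at most $11\sqrt2\,\sqrt{2\cI/\min\{\kappa,v\}}\le E$.
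\end{proof}

\subsection{A nearly matching protocol}

We modify the rotation protocol that~\cite{BGKMT15} credits to Jain, Radhakrishnan and Sen. That protocol has no private memory and costs $\Theta((\log r)/r)$; see~\cite{CKL17}. Here the sender keeps a copy of the transmitted qubit, which removes the logarithm.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $T=\lfloor(r-1)/2\rfloor$ and $\varphi=\theta_\eps/(2T)$. Bob starts with a qubit in state $\ket0$, and the players repeat the following steps $T$ times.
\begin{enumerate}
\item If $y=1$, Bob rotates his qubit by $\varphi$. He then copies it in the standard basis and sends the copy.
\item If $x=0$, Alice applies the phase $-1$ to $\ket1$. She returns the copy.
\item Bob erases the copy. If $y=1$, he rotates his qubit by $\varphi$ again.
\end{enumerate}
On each zero input, every cycle ends in $\ket0$. On $11$, the final state is at angle $\theta_\eps$ from $\ket0$. The optimal symmetric measurement between these two states errs with probability $(1-\sin\theta_\eps)/2=\eps$.

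Since $\mu_{11}=0$ and $\psi^{00}=\psi^{10}$, we have $\beta=0$ throughout. The quantity $\alpha$ vanishes except while Alice holds the copy. At those times, Lemma~\ref{lem:J}(1) and convexity give
\[
 \alpha=-\int_0^{\mu_{00}}\ln(1-\lambda\sin^2\varphi)\,ds
 \le\mu_{01}\ln\Bigl(1+\frac{\mu_{00}}{\mu_{01}}\Bigr)\ln\frac1{\cos^2\varphi}.
\]
The cost is $T$ times this value of $\alpha$, and $T\ln(1/\cos^2\varphi)=(1+O(1/r))\theta_\eps^2/(2r)$.

To replace $\mu_{01}$ by $\mu_{10}$, exchange the players and let Alice send her final qubit to Bob. This last message costs nothing, because it is $\ket0$ on all three zero inputs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constants}]
At $\mu_0$ we have $\kappa=1/6<v$ and $\kappa^+=(\ln2)/3$. At $\mu^\delta$ with $\delta\le1/3$, we have $\kappa\le\mu_{00}=v$ and $\kappa^+=(1+o(1))\delta\ln(1/\delta)$. Moreover,
\[
 0\le\kappa^+-\kappa=\int_0^{v}\frac{\delta}{\delta+s}\cdot\frac{s}{v+s}\,ds\le\delta.\qedhere
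\]
\end{proof}

\section{Lower Bounds without a Round Restriction}

For the final states, put $F=F(\psi_B^{00},\psi_B^{10})$ and $F'=F(\psi_A^{00},\psi_A^{01})$. Choose unitaries $U$ on $A$ and $U'$ on $B$ with $\langle U\psi^{00},\psi^{10}\rangle=F$ and $\langle U'\psi^{00},\psi^{01}\rangle=F'$. Define
\[
 \omega=\langle U\psi^{01},\psi^{11}\rangle,\qquad\omega'=\langle U'\psi^{10},\psi^{11}\rangle.
\]
For all weights $\mu$, Lemmas~\ref{lem:J}(2) and~\ref{lem:cost} give
\begin{equation}\label{eq:fid}
 \min\{\mu_{00},\mu_{10}\}(1-F)\le c_A(\mu),\qquad
 \min\{\mu_{00},\mu_{01}\}(1-F')\le c_B(\mu).
\end{equation}
If the protocol computes $\AND$ with error $\eps$, then
\begin{equation}\label{eq:omega}
 |\omega|\le\cos\theta_\eps,\qquad|\omega-\omega'|\le\sqrt{2-2F}+\sqrt{2-2F'}.
\end{equation}
The first bound is \eqref{eq:correct}. The second follows by comparing both $U\psi^{01}$ and $U'\psi^{10}$ with $UU'\psi^{00}$.

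\subsection{The potential at many scales}

\begin{lemma}\label{lem:scales}
There are universal constants $C_1,C_2>0$ such that every protocol satisfies, for all $a,b,p>0$,
\begin{align*}
 c_B(a,b,a,p)&\ge C_1(1-\re\omega)\sqrt{bp}\,\ln\Bigl(1+\frac{2a}{b+p}\Bigr)-C_2\,a(1-F),\\
 c_A(a,a,b,p)&\ge C_1(1-\re\omega')\sqrt{bp}\,\ln\Bigl(1+\frac{2a}{b+p}\Bigr)-C_2\,a(1-F').
\end{align*}
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first bound, and by homogeneity we may assume $2a+b+p=1$. Choose $\varphi\in(0,\pi/2)$ with $\sin^2\varphi=p/(b+p)$. At each moment, let $\rho$ and $\sigma$ be the states obtained by tracing out $B$ from
\[
 \frac{\ket0\psi^{00}+\ket1\psi^{10}}{\sqrt2}
 \qquad\text{and}\qquad
 \cos\varphi\,\ket0\psi^{01}+\sin\varphi\,\ket1\psi^{11}.
\]
Put $\tau_s=(1-\lambda)\rho+\lambda\sigma$, where now $\lambda=(b+p)/(b+p+s)$. Then
\[
 I(R_Y:R_XXA)=J(2a,b+p;\rho,\sigma)=\int_0^{2a}D(\rho\Vert\tau_s)\,ds.
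\]
A message $C_i$ from Bob raises this quantity by $I(R_Y:C_i\mid R_XXA)\le c_i(a,b,a,p)$.

As in~\cite{YZ26}, we keep only part of the resolvent integral for $D$. For $u>0$, define
\[
 f_u(\rho,\tau)=\max_N\bigl[2\re\Tr(N^\dagger\rho)-\Tr(N^\dagger\rho N)-u\Tr(N\tau N^\dagger)\bigr].
\]
Any solution of $\rho N+uN\tau=\rho$ is a maximizer. Expanding $N$ in the eigenvectors $e_j$ of $\rho$ and $e'_k$ of $\tau$, with eigenvalues $p_j$ and $q_k$, gives
\[
 f_u(\rho,\tau)=\sum_{j:\,p_j>0}\sum_k\frac{p_j^2\,|\langle e_j,e'_k\rangle|^2}{p_j+uq_k},
 \qquad
 D(\rho\Vert\tau)=\int_0^\infty\Bigl(f_u(\rho,\tau)-\frac1{1+u}\Bigr)\frac{du}u.
\]
Thus $f_u$ is unchanged by a common isometry and by adjoining a common state. A partial trace restricts the maximization, so it cannot increase $f_u$. It follows that
\[
 W=\int_0^{2a}\int_1^2f_u(\rho,\tau_s)\,\frac{du}u\,ds
\]
increases only during Bob's messages, and then by at most $c_i$. Hence $c_B(a,b,a,p)\ge W_{\rm final}-W_{\rm initial}$.

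To bound $W_{\rm final}$ from below, apply $U$ when the extra qubit is $\ket0$, and trace out $A$. This leaves the qubit states
\[
 \hat\rho=\frac12\begin{pmatrix}1&F\\F&1\end{pmatrix},\qquad
 \hat\sigma=\begin{pmatrix}\cos^2\varphi&\bar\omega\cos\varphi\sin\varphi\\ \omega\cos\varphi\sin\varphi&\sin^2\varphi\end{pmatrix}.
\]
The value $W_{\rm initial}$ is obtained exactly from these matrices with $F=\omega=1$. Call their mixture in that case $\tau$. A maximizer is then $N=\ket+\bra n$, where $n=(1+u\tau)^{-1}\ket+$ has norm at most $1$. Explicitly,
\[
 (n_0,n_1)=\frac{\bigl(1+u(\tau_{11}-\tau_{01}),\ 1+u(\tau_{00}-\tau_{01})\bigr)}{\sqrt2\,\det(1+u\tau)}.
\]
Here $\tau_{11}-\tau_{01}=\lambda(\sin^2\varphi-\sin\varphi\cos\varphi)\ge-1/4$, and the same bound holds for $\tau_{00}-\tau_{01}$. For $u\le2$ the determinant is at most $4$. So $n_0,n_1\ge1/(8\sqrt2)$.

Now insert the same $N$ into the objective for the final qubit states. The objective is linear in $(\hat\rho,\hat\sigma)$. The change of $\hat\rho$ has operator norm $(1-F)/2$, so it alters the objective by at most $3(1-F)$. The change of $\hat\sigma$ adds exactly $2u\lambda n_0n_1\cos\varphi\sin\varphi\,(1-\re\omega)$. For $u\in[1,2]$, therefore, $f_u$ grows by at least
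\[
 \frac{\lambda\cos\varphi\sin\varphi}{64}\,(1-\re\omega)-3(1-F).
\]
Integrate, using $\cos\varphi\sin\varphi\int_0^{2a}\lambda\,ds=\sqrt{bp}\,\ln(1+2a/(b+p))$.
\end{proof}

\subsection{A tradeoff between the two directions}

\begin{theorem}\label{thm:directional}
There is a universal constant $c_0>0$ with the following property. Let a protocol compute $\AND$ with error at most $2/5$, using any number of messages. Suppose that $c_A(1,1,1,p)\le I_A$ and $c_B(1,1,1,p)\le I_B$, where $0<p\le c_0$ and $I_A,I_B\le c_0$. Then
\[
 I_AI_B=\Omega\Bigl(p\ln\Bigl(2+\frac{\max\{I_A,I_B\}^2}{p}\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:fid}, $1-F\le I_A$ and $1-F'\le I_B$. For small $c_0$, \eqref{eq:omega} then bounds both $1-\re\omega$ and $1-\re\omega'$ below by a positive constant. The rest of the proof is symmetric in the players, so assume $I_A\le I_B$.

Let $C\ge1$ be a constant to be chosen. Put
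\[
 z=\max\{\sqrt p,\,CI_B\},\qquad K=z^2/p\ge1,\qquad\mu'=(K,1,K,z^2).
\]
We will choose $c_0$ so that $z\le1$. Lemma~\ref{lem:scales} gives, for a universal $c>0$,
\[
 c_B(\mu')\ge c\,z\ln(1+K)-C_2KI_A.
\]
On the other hand, $\mu'\le K\cdot(1,1,1,p)$ entrywise, so $c_A(\mu')\le KI_A$. By Lemma~\ref{lem:cost} and Lemma~\ref{lem:J}(3) and (4), applied at the end of the protocol,
\[
 c_B(\mu')\le c_A(\mu')+\alpha(\mu')
 \le KI_A+I_B\log_2(1+K)+z^2\Bigl(1+\ln(1+K)+2\ln\frac1z\Bigr).
\]
Choose $C$ so that the second term is at most $\frac c4z\ln(1+K)$. Then choose $c_0$, and hence $z$, so small that the third term obeys the same bound. Comparing the two estimates gives
\[
 I_A=\Omega\Bigl(\frac zK\ln(1+K)\Bigr)=\Omega\Bigl(\frac pz\ln(1+K)\Bigr).
\]
If $z=\sqrt p$, this implies $I_B\ge I_A=\Omega(z)$. So $I_B=\Omega(z)$ in both cases. Since $K\ge\max\{1,I_B^2/p\}$, the theorem follows.
\end{proof}

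\section{AND under an Arbitrary Distribution}

This section proves Theorem~\ref{thm:all}. Since $w\le\mu_{01}$, either $w>v$ or $w\le m$. In the first case the claimed value is $\Theta(w)$.

\subsection{Proof of the lower bound}

Let $\cI$ be the cost of a protocol with error at most $1/3$. By \eqref{eq:correct} and Lemma~\ref{lem:J}(2), the final value of $\beta$ is $\Omega(w)$. So $\cI=\Omega(w)$, and we may assume $m>0$ and $w\le m$.

Lemma~\ref{lem:integrals} shows that $\kappa=\Theta(m\Lambda)$. Theorem~\ref{thm:main} therefore gives $\cI=\Omega(\min\{v,m\Lambda/r\})$. It remains to prove $\cI=\Omega(\min\{v,\Lambda\sqrt{mw}\})$ for $w>0$. Note that $\ln(1+2M/(m+w))=\Theta(\Lambda)$.

Suppose first that $\mu_{01}\le\mu_{10}$. Then $M=v$ and $(M,m,M,w)\le\mu$. Lemma~\ref{lem:scales}, \eqref{eq:fid} and \eqref{eq:omega} give
\[
 2\cI\ge\Omega(\Lambda\sqrt{mw})-2C_2\cI,
\]
as required. If instead $\mu_{10}<\mu_{01}$, then $m=v\le M$ and $(M,M,m,w)\le\mu$. We may assume that $\cI$ is at most a small constant times $v$. Then \eqref{eq:fid} and \eqref{eq:omega} show that $1-\re\omega'=\Omega(1)$, and the second part of Lemma~\ref{lem:scales} gives the same inequality.\qed

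\subsection{Search with noisy tests}

The next lemma combines the recursive search of~\cite{AA05} with the progressive error reduction of~\cite{HMW03}. A related recursion appears in~\cite{CCH22}.

\begin{lemma}\label{lem:search}
Let the players' inputs mark some of $N=16^d$ items, and let $\Lambda\ge1$. Suppose that, for every $\delta>0$, a classical public-coin protocol tests any given item with error $\delta$, using $O(1)$ messages and $O(\Lambda+\log(1/\delta))$ bits. Then there is a quantum protocol with $O(\sqrt N)$ messages and $O(\Lambda\sqrt N)$ qubits that has two properties. If exactly one item is marked, Bob outputs it with probability $\Omega(1)$. On every input, he outputs each unmarked item with probability at most $1/N$.
\end{lemma}

\begin{proof}
For $1\le j\le d$, draw and fix the coins of a test $T_j$ with error $32^{-j}/2$. Both players keep a copy of an index with $d$ digits in base $16$. They can implement three operations with $O(1)$ messages each.
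\begin{itemize}
\item $H_j$ is the Fourier transform on digit $j$. It costs $O(1)$ qubits, since Bob can lend Alice his copy of that digit.
\item $Z_j$ applies the phase $-1$ if the first $j$ digits are zero. It is local.
\item $O_j$ applies the phase $-1$ if the index passes $T_j$. Running and undoing the test costs $O(\Lambda+j)$ qubits.
\end{itemize}
Let $A_0$ be the identity, $B_j=A_{j-1}H_j$, and $A_j=-B_jZ_jB_j^{-1}O_jB_j$. Then $A_j$ changes only the first $j$ digits. It makes three calls to $A_{j-1}^{\pm1}$, so it uses $O(3^j)$ messages and $O(3^j\Lambda)$ qubits.

Suppose that $i^*$ is the only marked index. With probability at least $1/2$, every $T_j$ is correct on all $16^j$ indices that agree with $i^*$ beyond digit $j$. Assume this event. Run $A_j$ on the index obtained from $i^*$ by zeroing its first $j$ digits, and let $a_j$ be the resulting amplitude of $i^*$. Then $a_0=1$, and the amplitude amplification identity gives
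\[
 a_j=\sin\bigl(3\arcsin(a_{j-1}/4)\bigr)=\tfrac34\,a_{j-1}\bigl(1-a_{j-1}^2/12\bigr).
\]
Thus $a_d=\Theta((3/4)^d)$, and this number is known to the players. A further $O((4/3)^d)$ applications of $-A_dZ_dA_d^{-1}O_d$ make the amplitude constant. The total cost is $O(4^d)$ messages and $O(4^d\Lambda)$ qubits. Finally the players measure the index, and Bob outputs it only if it passes $T_d$. This check gives the second property.
\end{proof}

\subsection{Proof of the upper bound}

\paragraph{At most two messages.} Alice can send a classical copy of $x$, flipped with probability $1/3$. By Lemma~\ref{lem:J}(4), this costs $O(v+w)$. This settles the case $w>v$, so assume $w\le m$. The same protocol then costs $O(v)$.

We also need a two-message protocol of cost $O(m\Lambda)$. If $m=v$, the preceding one suffices. Otherwise $m=\mu_{01}<v=M$. Bob sends a classical bit that is $1$ with certainty when $y=1$, and with probability $m/v$ when $y=0$. Alice sends her noisy copy only if this bit is $1$. By Lemma~\ref{lem:J}(4), $\alpha\le2m\ln(v/m)$ and $\beta=O(m+w)$ throughout. The cost is $O(m\Lambda)$, and it is zero if $m=0$.

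\paragraph{Many messages.} Let $m>0$ and $k=\min\{r,\sqrt{m/w}\}$. If this is infinite, take $k$ arbitrarily large. It suffices to achieve cost $O(m\Lambda/k)$, and the two-message protocol does so when $k$ is bounded. For large $k$, choose $N=16^d=\Theta(k^2)$ so that $N\le m/w$ and Lemma~\ref{lem:search} uses at most $r$ messages. Consider $N$ buckets of $\ell=\lfloor1/(3m)\rfloor$ coordinates each. We mark buckets according to which input has mass $m$, breaking ties arbitrarily.
\begin{itemize}
\item If $m=\mu_{00}$, mark a bucket if $|x|+|y|=\ell+1$ within it. This is an equality test.
\item If $m=\mu_{01}$, let $x^*$ be the less likely value of Alice's bit. Its probability is at most $2M$. Let $Z$ be the set of positions in the bucket where Alice has $x^*$. Mark the bucket if $|Z|\le11M/m$, Bob has exactly one $1$ in it, and Alice has a $1$ at that position. To test this, Bob sends a hash of his position and Alice compares it with the hashes of $Z$.
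\item If $m=\mu_{10}$, exchange the players in the previous rule.
\end{itemize}
Each test costs $O(\Lambda+\log(1/\delta))$ bits, and every marked bucket contains a coordinate equal to $11$.

Apply Lemma~\ref{lem:embed} to the search protocol. Bob accepts if the search outputs the bucket containing the real input. The information cost is $O(\Lambda\sqrt N/(N\ell))=O(m\Lambda/k)$.

On input $11$, that bucket is the only marked one unless one of three events occurs. Some other coordinate may be $11$, which has probability at most $N\ell w\le1/3$. The bucket may contain the input of mass $m$, which has probability at most $\ell m\le1/3$. The set $Z$ may be too large, which has probability at most $1/10$ by Markov's inequality. So Bob accepts with probability $\Omega(1)$.

On a zero input, the bucket is marked with probability at most $\ell w\le1/N$. So Bob accepts with probability at most $2/N$. Since $N$ is large, a constant number of parallel repetitions brings the error below $1/3$.\qed

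\section{Lower Bounds for Set Disjointness}

\subsection{Asymmetric communication}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:asym}]
Let $p=1/(10n)$. Apply Lemma~\ref{lem:embed} with the distribution proportional to $(1,1,1,p)$, and negate the output. The other coordinates contain an intersection with probability at most $1/30$, so the new protocol computes $\AND$ with error below $2/5$. It has $c_A(1,1,1,p)\le6a/n$ and $c_B(1,1,1,p)\le6q_B/n$.

If $q_B>c_0n/6$, we are done. Otherwise Theorem~\ref{thm:directional} applies for large $n$ and gives
\[
 a\,q_B=\Omega\bigl(n\ln(2+q_B^2/n)\bigr).
\]
In particular $q_B=\Omega(n/a)$. Substituting this into the logarithm proves the bound.
\end{proof}

\subsection{Leading constants}

\begin{proof}[Proof of Theorem~\ref{thm:disj}]
By Lemma~\ref{lem:embed}, a protocol with $q$ qubits gives a protocol on one coordinate with information cost at most $(q\ln2)/n$. For the first claim, take $\mu_{01}=\mu_{10}=1-1/\sqrt2$ and $\mu_{11}=0$. Then $\kappa=3-2\sqrt2<v$, and Theorem~\ref{thm:main} applies.

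For $\DISJ_{n,k}$, take $\mu^\delta$ with $\delta=(k-k^{2/3})/n$. By Chebyshev's inequality the promise fails with probability $o(1)$, so the embedded protocol has error $\eps+o(1)$. Since $\kappa=(1+o(1))(k/n)\ln(n/k)$ and $\kappa\le v$, Theorem~\ref{thm:main} gives the lower bound.

For the upper bound, let $T=\lfloor r/2\rfloor$, $g=\lceil\sin^{-2}(\pi/4T)\rceil$ and $K=\lceil k/g\rceil$. Bob pads his set with dummy elements and splits it at random into $K$ groups of size $g$. He runs $T$ Grover iterations in all groups simultaneously, searching for an element of Alice's set. A joint query applies the phase $(-1)^{|x\cap Z|}$, where $Z\subseteq[n]$ is the set of at most $K$ queried elements. This set has a description of $(1+o(1))K\log_2(n/k)$ bits. Bob encodes it by superdense coding into half as many qubits. Alice applies the phase in the Bell basis and returns the qubits, and Bob undoes the encoding. The total communication is $(1+o(1))TK\log_2(n/k)$, and $T/g\le\pi^2/(16T)$.

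A group with no intersection stays in its initial state. A group with exactly one intersection ends with overlap $\cos(2T\arcsin g^{-1/2})=O(r^{-2})$ with that state. Bob tests each group for a change. If there are between $1$ and $\sqrt k$ intersections, some group contains exactly one with probability $1-o(1)$. To handle more intersections, Bob attaches a random sample of $\lceil k^{2/3}\rceil$ of his elements to the first message, and Alice reports whether it meets her set. This succeeds with probability $1-o(1)$ and costs $o(k\log(n/k))$ qubits.
\end{proof}

\section{An optimal asymmetric protocol for Set Disjointness}

Call a protocol \emph{silent} if, on disjoint inputs, every message of Alice is exactly $\ket0$ and Bob never reports an intersection. Many silent protocols can run in parallel at little cost to Alice. The construction below uses a quantum walk, and the vector $\chi$ in its analysis acts as a catalyst in the sense of~\cite{BJY24}.

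\begin{lemma}\label{lem:silent}
For every even $L\ge4$, there is a silent protocol on $L^2$ coordinates with $O(L)$ messages of $O(1)$ qubits each. If there is exactly one intersection, Bob reports an intersection with probability $\Omega(1)$.
\end{lemma}

\begin{proof}
Both players hold a copy of an index, and we write $\ket i$ for $\ket i_A\ket i_B$. Prior entanglement supplies fresh copies of the uniform state $\ket u=L^{-1}\sum_i\ket i$. Bob also holds a register $\mathsf F$ with basis $0,*,1,\ldots,7$. The players start in $\ket{0,u}$ and run $L/2$ cycles, each made of a walk step and a detection step. Bob then measures $\mathsf F$ and reports an intersection if the result is not $0$.

\emph{Walk step.} There are eight permutations of $L^2$ points whose average $G$ has norm at most $5\sqrt2/8<1$ on $u^\perp$; see~\cite{GG81} and~\cite[Theorem~8.2]{HLW06}. Let $H$ be a unitary on $\mathsf F$ that fixes $\ket0$ and maps $\ket*$ to the uniform superposition of $*,1,\ldots,7$. Let $P$ apply the eight permutations to the index, controlled on these eight values, and do nothing when $\mathsf F=0$. Let $\Sigma$ exchange $\ket0$ and $\ket*$. The walk step is
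\[
 W=\Sigma V^\dagger\Sigma V,\qquad\text{where }V=H^\dagger PH.
\]
To apply $V$, Bob applies $H$, permutes his copy of the index and sends $\mathsf F$. Alice permutes her copy, applies $H^\dagger$ and returns $\mathsf F$. The factor $\Sigma V^\dagger\Sigma$ is implemented in the same way. Both factors fix $\ket{0,u}$.

\emph{Detection step.} Let $i$ be the current index. The players take a fresh copy of $\ket u$, whose value we call $i'$.
\begin{enumerate}
\item Bob sends $\mathsf F$ and a qubit $\mathsf D$ containing $y_i$.
\item Alice records in a new private qubit whether $\mathsf F=*$. If the record is $0$ and $x_iy_i=1$, she applies $\Sigma$.
\item Controlled on $\mathsf F\ne0$, she swaps her two index registers and swaps $\mathsf D$ with a blank qubit $\mathsf D'$. She sends $\mathsf F$ and $\mathsf D'$.
\item Controlled on $\mathsf F\ne0$, Bob adds $y_i\oplus y_{i'}$ to $\mathsf D'$ and swaps his two index registers. He sends $\mathsf F$ and $\mathsf D'$.
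\item Controlled on $\mathsf F\ne0$, Alice swaps $\mathsf D'$ with $\mathsf D$. She returns $\mathsf F$.
\end{enumerate}
The qubit $\mathsf D'$ is now blank. The registers of the fresh copy become the index registers. The old index registers, $\mathsf D$ and the record are never used again. On disjoint inputs, every cycle starts in $\ket{0,u}$ and Alice sends only $\ket0$. So the protocol is silent.

\emph{Analysis.} Suppose that $j$ is the only intersection. Project the registers abandoned in each cycle onto the unit vector $L^{-1}\sum_i\ket i\ket{y_i}\ket0$. This can only lower the probability that Bob reports an intersection. After this projection, the detection step acts as the contraction $K$ given by
\[
 K\ket{0,j}=\ket{*,j},\qquad
 K\ket{0,i}=\tfrac1L\ket{0,u}\ \ (i\ne j),\qquad
 K\ket{*,i}=0,\qquad
 K\ket{c,i}=\ket{c,i}\ \ (1\le c\le7).
\]
The projected state after $t$ cycles is $\phi_t=(KW)^t\ket{0,u}$.

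Put $h=\ket j-\frac1L\ket u\in u^\perp$, and let $b=(1-G^\dagger G)^{-1}h$, with the inverse taken on $u^\perp$. The vector
\[
 \xi=\ket*b-V^\dagger\ket*Gb
\]
has norm $O(1)$. Since $\bra*V\ket*=G$, we have $\xi=\ket*h+\chi$, where $\chi$ is supported on $\mathsf F\in\{1,\ldots,7\}$. For the same reason $V\xi$ is supported on these seven values, so $\Sigma$ fixes it. Hence $W\xi=\Sigma\xi=\ket0h+\chi$.

Let $g=\ket{*,j}+\chi$. Then $K^\dagger g=\ket{0,j}+\chi=W\xi+\frac1L\ket{0,u}$, and so
\[
 W^\dagger K^\dagger g=g+\tfrac1L\bigl(\ket{0,u}-\ket{*,u}\bigr).
\]
Also, $K^\dagger\ket{0,u}=\ket{0,u}-\frac1L\ket{0,j}$. Thus $\re\langle0,u|\phi_t\rangle\ge1-t/L\ge1/2$ for $t\le L/2$. The part of $\phi_t$ with $\mathsf F=*$ is a multiple of $\ket{*,j}$, so $|\langle*,u|\phi_t\rangle|\le1/L\le1/4$. Each cycle therefore raises $\re\langle g,\phi_t\rangle$ by at least $1/(4L)$. This quantity starts at $0$ and ends at $1/8$ or more. Since $g$ is supported on $\mathsf F\ne0$, Bob reports an intersection with probability at least $1/(64\norm g^2)=\Omega(1)$.
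\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:asym}]
Let $L$ be a power of two with $4\le L\le\sqrt n$, and put $S=\lceil n/L^2\rceil$. We remove the promise of a unique intersection by geometric subsampling, as in~\cite[Section~8]{YZ26}.

For each $L'=L,L/2,\ldots,4$, the players draw $SL'^2$ independent uniform coordinates from shared randomness. They split these into $S$ blocks and run Lemma~\ref{lem:silent} on all blocks in parallel. If at most one block contains an intersection, each joint message of Alice is supported on strings with at most one nonzero entry. These strings span a space of dimension $O(S)$, so she can encode the message in $O(\log(2+S))$ qubits. On a general input she measures whether the message lies in this space, and sends the zero string if it does not. In addition, Bob sends his bits at $16S$ shared random coordinates, and Alice replies with one bit saying whether they contain an intersection.

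None of these tests errs on disjoint inputs. Suppose that there are $k\ge1$ intersections. If $16kS>n$, the last test succeeds with constant probability. Otherwise, for some $L'$, the expected number $kSL'^2/n$ of sampled intersections lies in $[1,4]$. Since $k/n\le1/16$, exactly one draw is an intersection with constant probability, and Lemma~\ref{lem:silent} applies. A constant number of repetitions gives error at most $1/3$, with
\[
 q_A=O\bigl(L\log(2+n/L^2)\bigr),\qquad q_B=O(n/L).
\]

Finally, let $L$ be the largest power of two not exceeding $ca/\ln(2+n/a^2)$, for a small constant $c>0$. Then $q_A=O(c\ln(1/c)\,a)\le a$ and $q_B=O((n/a)\ln(2+n/a^2))$. If this choice gives $L<4$, then $(n/a)\ln(2+n/a^2)=\Omega(n)$. In that case Bob sends his whole input and Alice returns the answer.
\end{proof}

\appendix
\section{Auxiliary Estimates}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
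(1) For $a,b>0$, differentiation gives $\partial_aJ=D(\rho\Vert\frac{a\rho+b\sigma}{a+b})$, and $J\to0$ as $a\to0$. The monotonicity statements follow from nonnegativity and data processing for $D$.

(2) By monotonicity and homogeneity, we may take $a=b=1$. With $\tau=(\rho+\sigma)/2$,
\[
 J=D(\rho\Vert\tau)+D(\sigma\Vert\tau)\ge(2-2F(\rho,\tau))+(2-2F(\sigma,\tau))\ge1-F(\rho,\sigma).
\]
The last step uses the triangle inequality for $\sqrt{2-2F}$.

(3) Put $\phi(\lambda)=D(\rho\Vert(1-\lambda)\rho+\lambda\sigma)/\lambda$. The numerator is convex and vanishes at $0$, so $\phi$ is nondecreasing. By (1), $J(K,1)=\int_{1/(1+K)}^1\phi(\lambda)\,d\lambda/\lambda$. Thus $J(K,1)/\ln(1+K)$ is an average of $\phi$, and it is nonincreasing in $K$.

(4) In the symmetric form of (1), convexity bounds the integrand by $D(\sigma\Vert\rho)$. For the second bound, Holevo information is at most the entropy of the weights. Hence $J\le b\ln(1+a/b)+a\ln(1+b/a)$, and the last term is at most $b$.
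\end{proof}

\begin{lemma}\label{lem:integrals}
Let $m>0$, $\lambda=\mu_{01}/(\mu_{01}+s)$ and $\lambda'=\mu_{10}/(\mu_{10}+s)$. Then $m\Lambda/4\le\kappa\le2m\Lambda$ and
\[
 \frac1\kappa\int_0^{\mu_{00}}\sqrt\lambda\,\lambda'\,ds\le10\max\{1,\sqrt{v/\kappa}\}.
\]
\end{lemma}

\begin{proof}
The product $\lambda\lambda'$ lies between $\frac14$ and $1$ times $\min\{1,\mu_{01}/s\}\min\{1,\mu_{10}/s\}$. The latter function has integral $m\Lambda$ over $[0,M]$, and integral at most $m$ over $[M,\mu_{00}]$. This proves the first claim. In particular, $m\le4\kappa$.

For the second claim we use $\sqrt\lambda\le\sqrt{\mu_{01}/s}$. If $\mu_{01}<v$, then $m=\mu_{01}$ and the integral is at most
\[
 \sqrt m\,\min\{2\sqrt{\mu_{00}},\,\pi\sqrt{\mu_{10}}\}\le2\pi\sqrt{\kappa v}.
\]
If $\mu_{01}\ge v$, the range $s\le\mu_{01}$ contributes at most $\sqrt2\,\kappa$, because $\lambda\ge1/2$ there. The remaining range is empty unless $\mu_{00}>\mu_{01}$, in which case $m=\mu_{10}$. It then contributes at most $\int_{\mu_{01}}^\infty\sqrt{\mu_{01}}\,\mu_{10}\,s^{-3/2}\,ds=2m\le8\kappa$.
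\end{proof}

\end{document}
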